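\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theo}{Theorem}
\newtheorem{Cor}[Theo]{Corollary}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remm}{Remark}

\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\ee{\mathbf{e}}
\def\ii{\mathrm{i}}

\begin{document}

\title{Minimax rates for a seasonal shape whose period drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A periodic shape is observed at dates $0,\dots,n$ through an unknown
phase, with unknown trend and amplitude and independent sub-Gaussian noise. The
local period stays within a constant factor of $T$. Phase, trend and amplitude are
$\gamma$-H\"older, $\gamma>1$, on a time scale $H$, where $T\le H\le n$. For
$\beta$-H\"older shapes with $\beta\ge1$ and first Fourier coefficient equal to
$1$, we prove that the minimax $L^2$ rate is
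$$
n^{-\frac{\beta}{2\beta+1}}+T^{-\beta}+(T/H)^{\gamma}
+H^{-\frac{\beta\gamma}{2\gamma+1}},
$$
up to a power of $\ln n$ in the last term. The estimator uses $T$, $H$ and the
smoothness constants. If $\beta<1$, $T^2\le H$ and shapes are compared up to
translation, the same result holds with last term
$H^{-\beta\gamma/(2\beta\gamma+1)}$.
\end{abstract}

\noindent{\bf keywords:} curve registration, minimax rate, seasonality,
semiparametric regression, unknown period, wave-shape function.

\section{Introduction}
We study seasonal series of the form
\begin{equation}\label{model}
Y_t=f(t)+\eta_t,\qquad f(t)=m(t)+A(t)\,S(\varphi(t)),\qquad t=0,\dots,n.
\end{equation}
The shape $S$ has period $1$, the trend $m$ and the amplitude $A$ vary slowly, and
$(\eta_t)$ is a noise. The phase $\varphi$ is increasing, so that $1/\varphi'(t)$
is the period at date $t$. All four functions are unknown, and we want to recover
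$S$.

In their work on electricity consumption, Brossat, Oppenheim and Viano \cite{BOV}
drive an autoregression by an input which is a periodic sequence plus noise. They
design their method so that the period may be unknown, and they report from
simulations that it seems to tolerate small changes of the period. Equation
(\ref{model}) is their input equation with such changes allowed. Their remark
raises a question which comes before the choice of any algorithm: how fast may the
period drift before the seasonal pattern becomes harder to learn, and what is lost
beyond that point?

An unknown but constant period is well understood \cite{Gol,HRR,CLM}, and Genton
and Hall \cite{GH} treat periods which evolve according to a parametric model.
With a non parametric phase, (\ref{model}) is the wave-shape model of Wu
\cite{Wu}, much used for physiological signals; see also \cite{LMW}. Chen, Cheng
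and Wu \cite{CCW} prove approximate identifiability and stability under noise for
trend, amplitude and phase. Algorithms for the shape are given in \cite{HS,XYD},
and \cite{DDLN} treats a random phase by hidden Markov methods. To our knowledge,
the optimal rate for $S$ has not been determined when the phase ranges over a
smoothness class.

Theorem \ref{main} gives this rate, up to a logarithm in one term, for independent
noise, a phase of smoothness $\gamma>1$, and shapes of smoothness $\beta\ge1$ whose
first harmonic is not negligible. Let $T$ be the order of magnitude of the period
and $H$ the time over which the phase stays within a bounded distance of a
polynomial. The four terms of the rate have separate causes.
\begin{itemize}
\item The terms $n^{-\beta/(2\beta+1)}$ and $T^{-\beta}$ come from noise and
sampling. They are present even with a known constant period.
\item The term $(T/H)^\gamma$ comes from distortions inside a cycle, which can be
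attributed either to the shape or to the phase.
\item The last term is $\rho^\beta$, where $\rho=H^{-\gamma/(2\gamma+1)}$ is the
usual non parametric rate for the phase. It is the size of a harmonic of order
$1/\rho$. Slightly beyond that order, even the sign of a harmonic can be hidden,
although the record may contain very many stretches of length $H$.
\end{itemize}

\subsection{Elements of discussion}
\subsubsection{Folding}
The natural method estimates the phase and then averages the cycles along it. The
phase errors blur the result. They cannot be removed one by one, but their first
moments can be estimated much more accurately than the phase itself, and this is
enough to undo the blur to order $\beta$. We estimate these moments by a Taylor
expansion evaluated on independent subsamples, a classical device for smooth
functionals \cite{INK}.

The closest statistical theory concerns curves observed after unknown shifts
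\cite{GLM,BG,BGe,PWBRS}, where averaging has been interpreted as a convolution
\cite{BG}. There each curve comes with its own constant shift. In (\ref{model})
the cycles are not delimited, and the shift moves within each of them.

\subsubsection{Hiding a harmonic}
The usual lower bounds perturb a function on disjoint intervals. The perturbation
then vanishes at known dates, where the sign of a harmonic could be read. We
therefore need overlapping perturbations, and the resulting mixtures are not
product measures. On short stretches we compare them by a complex translation of
the phase, an idea borrowed from the work of McBryan and Spencer on spin systems
\cite{MS}. A splitting in the manner of Nummelin \cite{Num} extends the comparison
to the whole record.

\subsubsection{Comments on the results}
The bounds are non asymptotic, and their constants do not depend on $n$, $T$ or
$H$. The following points are not settled here.
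\begin{itemize}
\item The exact logarithmic factor in the fourth term.
\item Adaptation to $T$, $H$ and the smoothness, and the computational cost of the
minimisations in Section \ref{est}.
\item Autocorrelated noise, and the case $\beta<1$ with $T^2>H$.
\end{itemize}

\section{Estimation of the phase and of the shape}\label{est}
Write $\ee(x)=e^{2\pi\ii x}$ and $c_k=\int_0^1S(y)\ee(-ky)\,dy$. Let $q$ and $r$ be
the largest integers strictly smaller than $\beta$ and $\gamma$, and put
$$
\tau=T/H,\qquad \rho=H^{-\gamma/(2\gamma+1)},\qquad \delta=\tau^\gamma+T^{-\beta}.
$$
Functions satisfying the hypotheses of Section \ref{hyp} are called
\emph{admissible}, and an admissible phase is called a \emph{clock}. All
constants, including those in $O(\cdot)$, depend only on $\beta$, $\gamma$ and the
bound $L$ in these hypotheses.

Two conventions are used for the upper bounds. First, we replace $H$ by
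$\min(H,T^{2\beta+3})$ and $n$ by $\min(n,\lceil T^{2\beta+3}\rceil)$. This
preserves the hypotheses and adds at most $3T^{-\beta}$ to the announced rates.
Second, we suppose that $\tau$ and $1/T$ are below a small constant. Otherwise the
rates are bounded below and $\hat S=0$ will do. Approximate minimisers are taken in
countable dense sets, which makes them measurable.

Fix a $C^\infty$ kernel $K$, supported in some interval $[-\kappa,\kappa]$, such
that
\begin{equation}\label{ker}
\sum_{l\in\Z}K(z+l)P(z+l)=P(0)
\end{equation}
for every $z$ and every polynomial $P$ of degree at most $r(r+1)$. Such a kernel
is built in Section \ref{prel}.

\begin{itemize}
\item Initialisation. Split the dates into their classes $\nu=0,\dots,q+2$ modulo
$q+3$. For real $t\in[0,n]$, let $Y^{(\nu)}(t)$ be the value at $t$ of the Lagrange
polynomial through the $r(q+1)+1$ observations of class $\nu$ nearest to $t$. For a
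clock $\psi$, put $J=[\psi(0)+\kappa,\psi(n)-\kappa]$ and define the local Fourier
coefficients
$$
Z^{(\nu)}_k(x)=\int K(z-x)\,\ee(-kz)\,Y^{(\nu)}(\psi^{-1}(z))\,dz,\qquad x\in J.
$$

\item Step 1. Cut $[0,n]$ into intervals of length between $\sqrt T$ and
$2\sqrt T$, and let $\bar f$ be the average of $Y^{(0)}$ on each of them. Choose an
admissible signal $f^*$ minimising $\|f^*-\bar f\|_\infty$ up to $1/T$. Its phase
is the initial clock $\psi_0$.

\item Step 2. Use the clock $\psi_0$. Cut $\psi_0([0,n])$ into intervals $I$ of
length between $\ell$ and $2\ell$, where $\ell=\max(4\kappa,\rho^{1/\gamma}/\tau)$.
On each $I$, let $\hat w$ be the polynomial of degree at most $r$ closest to
$Z^{(1)}_1$ in $L^2(I\cap J)$. Choose an admissible amplitude $\tilde A$ and a
clock $\psi$ with $\|\psi-\psi_0\|_\infty\le1/16$ which minimise, up to $\rho$,
$$
\Big(\frac1n\int_0^n\big|\tilde A\,\ee(\psi)-\hat w(\psi_0)\,\ee(\psi_0)
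\big|^{2\beta}dt\Big)^{1/(2\beta)}.
$$

\item Step 3. From now on use the clock $\psi$, and put
$\tilde w=\tilde A\circ\psi^{-1}$. On the right half-plane, regarded as a subset of
$\mathbb R^2$, let $G_j(w)=|w|\,(\arg w/2\pi)^j$. For $0\le j\le q$, set
\begin{equation}\label{muhat}
\hat\mu_j=\frac1{|J|}\int_J\sum_{l=0}^q\frac1{l!}\,D^lG_j(\tilde w)
\big[Z_1^{(3)}-\tilde w,\dots,Z_1^{(l+2)}-\tilde w\big]\,dx,
\end{equation}
the term $l=0$ being $G_j(\tilde w)$.

\item Step 4. Compute the folded coefficients and their corrections
$$
\bar Z_k=\frac1{|J|}\int_JZ_k^{(2)}(x)\,dx,\qquad
\hat M_k=\sum_{j=0}^q\hat\mu_j\frac{(2\pi\ii k)^j}{j!}.
$$
Put $\hat c_k=\bar Z_k/\hat M_k$ if $1\le|k|\le k_n:=\lceil n^{1/(2\beta+1)}\rceil$
and $|\hat M_k|\ge1/(2L)$, and $\hat c_k=0$ otherwise. The estimator $\hat S$ is
the projection of $\sum_k\hat c_k\ee(k\,\cdot)$ on the ball of radius $L$ of
$L^2[0,1]$.
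\end{itemize}

\section{Main results}
\subsection{Hypotheses}\label{hyp}
If $j$ is the largest integer strictly smaller than $a>0$, write
$$
[g]_a=\sup_{x\ne y}\frac{|g^{(j)}(x)-g^{(j)}(y)|}{|x-y|^{a-j}},\qquad
\|g\|_{C^a}=\max_{0\le l\le j}\|g^{(l)}\|_\infty+[g]_a .
$$
Fix $\beta>0$, $\gamma>1$ and $L\ge1+\|2\cos(2\pi\,\cdot)\|_{C^\beta}$. Let $n\ge2$
and $1\le T\le H\le n$. The set of hypotheses $(\mathcal H)$ is the following.
\begin{itemize}
\item $\mathcal H_1$: \underline{Shape}. $S$ is real and $1$-periodic, with
$c_0=0$, $c_1=1$ and $\|S\|_{C^\beta}\le L$.
\item $\mathcal H_2$: \underline{Drifting period}. $L^{-1}\le T\varphi'\le L$ on
$[0,n]$, and $[\varphi(H\,\cdot)]_\gamma\le L$.
\item $\mathcal H_3$: \underline{Trend and amplitude}.
$\|m(H\,\cdot)\|_{C^\gamma}\le L$, $\|A(H\,\cdot)\|_{C^\gamma}\le L$ and
$A\ge L^{-1}$.
\item $\mathcal H_4$: \underline{Noise}. The $\eta_t$ are independent, and
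$\E e^{\lambda\eta_t}\le e^{L\lambda^2}$ for every real $\lambda$.
\end{itemize}
The conditions $c_0=0$ and $c_1=1$ fix the level, the scale and the origin of the
shape. The first harmonic need not be the largest one. Hypothesis $\mathcal H_2$
lets the period change by a factor $L^2$ along the record. The noise may be
heteroskedastic, with unknown laws.

Lower bounds are proved for the loss
$$
d(S,S^*)=\min_y\|S-S^*(\cdot+y)\|_2\le\|S-S^*\|_2,
$$
so that they do not depend on the choice of an origin.

\subsection{Validity of the initial clock}
Adding an integer to $\varphi$ does not change the model. Let $\Omega_0$ be the
event that $\|\varphi-\psi_0\|_\infty\le1/16$ after such an addition, which we then
suppose made.

\begin{Lem}\label{init}
Under $(\mathcal H)$ and the conventions of Section \ref{est},
$P(\Omega_0^c)\le CT^{-2\beta}$.
\end{Lem}

The lemmas and theorems of this section are proved in the Appendix.

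\subsection{Analysis of estimation errors}
Read on a clock $\psi$, the signal is $m_\psi(z)+A_\psi(z)S(z+u(z))$, where
$$
m_\psi=m\circ\psi^{-1},\qquad A_\psi=A\circ\psi^{-1},\qquad
u=(\varphi-\psi)\circ\psi^{-1}.
$$
Put $w=A_\psi\,\ee(u)$ and
$$
\mu_j=\frac1{|J|}\int_JA_\psi u^j,\qquad
M_k=\sum_{j=0}^q\mu_j\frac{(2\pi\ii k)^j}{j!},\qquad
U^\beta=\frac1{|J|}\int_{\psi([0,n])}|u|^\beta .
$$

\begin{Lem}\label{fold}
Assume $(\mathcal H)$ with $\beta\ge1$ and the conventions of Section \ref{est}.
Let $\psi$ be a deterministic clock with $\|u\|_\infty\le1/8$. Then

(i) $|\E Z_1^{(\nu)}(x)-w(x)|\le C\delta$ for $x\in J$;

(ii) $\sum_{k\ne0}|\E\bar Z_k-M_kc_k|^2\le C(\delta+U^\beta)^2$;

(iii) for every $k$, $\nu$ and $g\in L^2(J)$, the process
$\xi=Z_k^{(\nu)}-\E Z_k^{(\nu)}$ satisfies
$$
\E|\xi(x)|^2\le \frac CT,\qquad
\E\Big|\int_Jg\,\xi\Big|^{2\beta}\le C\Big(\frac1T\int_J|g|^2\Big)^\beta .
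$$
\end{Lem}

Folding thus estimates $M_kc_k$ instead of $c_k$. In $M_k$, the moment $\mu_1$ acts
to first order as a translation, whereas $\mu_2$ damps the harmonics. Since
$A_\psi u^j=G_j(w)$, part (i) shows that the first harmonic carries the information
needed for the correction.

\subsection{Convergence results}
\begin{Theo}\label{main}
Let $\beta\ge1$, $\gamma>1$ and $1\le T\le H\le n$.

(i) Under $(\mathcal H)$, the estimator of Section \ref{est} satisfies
$$
\big(\E\|\hat S-S\|_2^2\big)^{1/2}\le C\Big(n^{-\frac\beta{2\beta+1}}+T^{-\beta}
+(T/H)^\gamma+H^{-\frac{\beta\gamma}{2\gamma+1}}\Big).
$$

(ii) For every estimator $\tilde S$ there is an admissible signal for which, with
standard Gaussian noise,
$$
\E\,d(\tilde S,S)\ge c\Big(n^{-\frac\beta{2\beta+1}}+T^{-\beta}+(T/H)^\gamma
+H^{-\frac{\beta\gamma}{2\gamma+1}}(\ln n)^{-3\beta/2}\Big).
$$
The first two terms remain a lower bound when $m=0$, $A=1$ and $\varphi$ is the
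known function $t/(\lceil T\rceil+1)$.
\end{Theo}

Let $\mathcal R$ be the minimax value of $(\E\|\tilde S-S\|_2^2)^{1/2}$ under
$(\mathcal H)$. Comparing exponents tells exactly when the drift costs no more than
a constant factor.

\begin{Cor}\label{free}
Let $\beta\ge1$, $\gamma>1$, $T=n^a$ and $H=n^b$ with $0<a\le b\le1$. Put
$a_*=\min\{a,1/(2\beta+1)\}$. Then
$$
\lim_{n\to\infty}\frac{-\ln\mathcal R}{\ln n}
=\min\Big\{\beta a_*,\ \gamma(b-a),\ \frac{b\beta\gamma}{2\gamma+1}\Big\}.
$$
Moreover $\mathcal R=O(n^{-\beta/(2\beta+1)}+T^{-\beta})$ if and only if
$$
b\ge\max\big\{a+\beta a_*/\gamma,\ (2+1/\gamma)a_*\big\}.
$$
\end{Cor}

\begin{remm}
All the lower bounds are obtained with zero trend and constant amplitude. The cost
of non stationarity in Theorem \ref{main} is therefore due to the phase.
\end{remm}

\subsection{Change of the rate for rough shapes}
When $\beta<1$, a high harmonic can be steeper than the first one and helps to
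locate the phase. The exponent changes, and least squares on a net replaces Steps
2--4.

\begin{Theo}\label{rough}
Let $0<\beta<1$, $\gamma>1$ and $1\le T^2\le H\le n$. There is an estimator such
that, under $(\mathcal H)$,
$$
\big(\E\,d(\hat S,S)^2\big)^{1/2}\le C\Big(n^{-\frac\beta{2\beta+1}}+T^{-\beta}
+H^{-\frac{\beta\gamma}{2\beta\gamma+1}}\Big).
$$
For every estimator $\tilde S$ there is an admissible signal for which, with
standard Gaussian noise,
$$
\E\,d(\tilde S,S)\ge c\Big(n^{-\frac\beta{2\beta+1}}+T^{-\beta}
+H^{-\frac{\beta\gamma}{2\beta\gamma+1}}(\ln n)^{-3/2}\Big).
$$
\end{Theo}

\section{Examples: results and comments}
\subsection{A period which evolves over the whole record}
Phases $\varphi(t)=(n/T)\Phi(t/n)$, with $\Phi$ in a ball of $C^\gamma[0,1]$ and
$\Phi'$ bounded below, correspond to $H=T^{1/\gamma}n^{1-1/\gamma}$. Take Lipschitz
shapes and Lipschitz frequencies, that is $\beta=1$ and $\gamma=2$, and let
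$T=n^a$. The minimax exponent is
$$
a\ \text{ if }a\le\tfrac14,\qquad
\tfrac{1+a}5\ \text{ if }\tfrac14\le a\le\tfrac23,\qquad
1-a\ \text{ if }a\ge\tfrac23 .
$$
The classical exponent $1/3$ is reached only at $a=2/3$.

\subsection{A smooth shape and a poor clock}
Take $\beta=3$, $\gamma=4$, $T=n^{3/20}$ and $H=n^{3/10}$. The fourth term
dominates. Step 2 only guarantees the accuracy $\rho=n^{-2/15}$ for the phase, and
hence the bound $n^{-4/15}$ for the damping moment $\mu_2$. After correction the
shape is estimated at the rate $n^{-2/5}$, whose exponent is optimal.

\section{Appendix: Proofs}
\subsection{Preliminaries about the kernel, the clocks and the noise}\label{prel}
\paragraph{The kernel.}
Let $K_0(l-x)$ be the weight of the node $l\in\Z$ in Lagrange interpolation at $x$
from the nodes $\lfloor x\rfloor,\dots,\lfloor x\rfloor+r(r+1)$. This bounded,
compactly supported function satisfies (\ref{ker}). So does $K=K_0*K_1$, if $K_1$
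is $C^\infty$, compactly supported, and $\int K_1P=P(0)$ for the same polynomials.
For every integrable $1$-periodic $p$, (\ref{ker}) gives
\begin{equation}\label{ker2}
\int K(z)P(z)p(z)\,dz=P(0)\int_0^1p .
\end{equation}

\paragraph{Slow functions.}
On intervals of length at least $1$ we have
$\|g\|_{C^a}\le C(\|g\|_\infty+[g]_a)$. Hence, for a clock $\psi$, the derivative
$T\psi'(H\,\cdot)$ of $\Psi=\tau\psi(H\,\cdot)$ is bounded in $C^{\gamma-1}$. As it
is also bounded below, $(\Psi^{-1})'$ is bounded in $C^{\gamma-1}$. Note that
$\psi^{-1}(z)=H\Psi^{-1}(\tau z)$.

Call $g$ \emph{slow} if $\|g(\cdot/\tau)\|_{C^\gamma}\le C$. If
$\|u\|_\infty\le1/8$, then $(\varphi-\psi)(H\,\cdot)$ is bounded in $C^\gamma$. By
the chain rule, $m_\psi$, $A_\psi$, $u$, $w$ and the $A_\psi u^j$ are then slow. On
an interval of length $\ell$, a slow function is within $C(\tau\ell)^\gamma$ of its
Taylor polynomial of degree $r$. Also, $|J|$ and $|\psi([0,n])|$ are both of order
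$n/T\ge1/\tau$.

\paragraph{Interpolation.}
For $t$ at bounded distance from $t_0$,
$$
S(\varphi(t))=\sum_{j\le q}\frac{S^{(j)}(\varphi(t_0))}{j!}
\big(\varphi(t)-\varphi(t_0)\big)^j+O(T^{-\beta}).
$$
Replacing $m,A,\varphi$ by their Taylor polynomials costs $O(H^{-\gamma})$ and
turns the resulting approximation of $f$ into a polynomial of degree at most
$r(q+1)$. The Lagrange weights are bounded, so
\begin{equation}\label{mean}
\|\E Y^{(\nu)}-f\|_\infty\le C(T^{-\beta}+H^{-\gamma})\le C\delta .
\end{equation}
The noise $\eta^{(\nu)}=Y^{(\nu)}-\E Y^{(\nu)}$ equals $\sum_s\eta_s\lambda_s(t)$,
where $s$ runs over class $\nu$ and $\lambda_s$ is bounded and supported at bounded
distance from $s$. Thus $\sum_s|\int g\lambda_s|^2\le C\int|g|^2$, and
$\mathcal H_4$ gives
\begin{equation}\label{subg}
P\Big(\Big|\int_0^ng\,\eta^{(\nu)}\Big|>x\|g\|_{L^2[0,n]}\Big)\le4e^{-cx^2}
\end{equation}
for every deterministic complex $g$ and $x>0$. The processes $Y^{(\nu)}$ are
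independent.

\subsection{Proof of Lemma \ref{init}}
We first show that there is $\epsilon_1>0$ with the following property. If
$\tau\le\epsilon_1$ and two admissible signals satisfy
$\|f-f^*\|_\infty\le\epsilon_1$, then $\varphi-\varphi^*$ stays within $1/16$ of
$\Z$. By continuity it then stays within $1/16$ of a single integer.

Otherwise there is a sequence of pairs with $\tau\to0$ and $\|f-f^*\|_\infty\to0$,
and of dates $t_0$ at which the conclusion fails. Since $n/T\to\infty$, along a
subsequence the domains of $x\mapsto f(t_0+Tx)$ exhaust a half-line. By the
Arzel\`a--Ascoli theorem we may suppose that the shapes converge uniformly. We may
also suppose that $\varphi(t_0)$ converges modulo $1$, and that $m$, $A$ and
$T\varphi'$, evaluated at $t_0+Tx$, converge locally uniformly to constants. The
same holds for $f^*$. In the limit,
$$
m+AS(y+\omega x)=m^*+A^*S^*(y^*+\omega^*x)
$$
on a half-line, where $A,A^*,\omega,\omega^*>0$, both shapes have first coefficient
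$1$, and $y-y^*\notin\Z$. Take the mean value of the left side against
$\ee(-\lambda x)$. The smallest $\lambda>0$ for which it is not zero is $\omega$,
and it then equals $A\,\ee(y)$. The same applies to the right side. So
$\omega=\omega^*$ and $\ee(y)=\ee(y^*)$, a contradiction.

On each interval of Step 1, $f$ oscillates by at most $CT^{-\min(\beta,1)/2}$. By
(\ref{mean}) and (\ref{subg}), $\|\bar f-f\|_\infty\le\epsilon_1/3$ outside an
event of probability at most $4ne^{-c\sqrt T}$. This probability is
$O(T^{-2\beta})$ because $n\le2T^{2\beta+3}$. Outside that event,
$\|f^*-f\|_\infty\le2\epsilon_1/3+1/T\le\epsilon_1$.\qed

\subsection{Proof of Lemma \ref{fold}}
(i) The function $p(y)=S(y)\ee(-y)$ is periodic and Lipschitz, with mean $1$. By
(\ref{mean}),
$$
\E Z_1^{(\nu)}(x)=\int K(z-x)\big[m_\psi(z)\ee(-z)+w(z)\,p(z+u(z))\big]dz+O(\delta).
$$
Replace $m_\psi$, $w$ and $u$ by their Taylor polynomials at $x$, at a cost
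$O(\tau^\gamma)$. The first term then vanishes by (\ref{ker2}). The second is
$F(\tau)$, where
$$
F(\lambda)=\int K(z)P_1(z)\,p\big(x+u(x)+z+\lambda P_2(z)\big)dz .
$$
Here $P_1,P_2$ have degree at most $r$ and bounded coefficients, and $P_1(0)=w(x)$.

For $|\lambda|\le c$, the map $z\mapsto z+\lambda P_2(z)$ is a diffeomorphism on a
neighbourhood of $[-\kappa,\kappa]$. Taking it as the new variable moves $\lambda$
out of $p$. Hence $F$ is smooth, and $|F^{(j)}(\lambda)|\le C\|p\|_\infty$ for
$j\le r+1$. If $p$ is a trigonometric polynomial and $1\le j\le r$, then
(\ref{ker2}) gives
$$
F^{(j)}(0)=\int K(z)\,(P_1P_2^j)(z)\,p^{(j)}(x+u(x)+z)\,dz=0 .
$$
By uniform approximation, $F^{(j)}(0)=0$ for our $p$ as well. Finally $F(0)=w(x)$,
so $F(\tau)=w(x)+O(\tau^{r+1})$, and $r+1\ge\gamma$.

\medskip
(ii) The number $\E Z_k^{(2)}(x)$ is the $k$-th Fourier coefficient of the periodic
function
$$
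F_x(y)=\sum_lK(y+l-x)\,\E Y^{(2)}(\psi^{-1}(y+l)).
$$
By (\ref{mean}) and Taylor's formula for $S$,
$$
\E Y^{(2)}(\psi^{-1}(z))=m_\psi(z)+\sum_{j\le q}\frac{S^{(j)}(z)}{j!}(A_\psi u^j)(z)
+O(\delta+|u(z)|^\beta).
$$
For slow $g$, (\ref{ker}) gives $\sum_lK(y+l-x)g(y+l)=g(x)+O(\tau^\gamma)$. Since
the $S^{(j)}$ are periodic,
$$
F_x(y)=m_\psi(x)+\sum_{j\le q}\frac{S^{(j)}(y)}{j!}(A_\psi u^j)(x)
+O\Big(\delta+\sup_{|z-x|\le\kappa}|u(z)|^\beta\Big).
$$
All norms on polynomials of degree at most $r$ are equivalent and $u$ is slow. The
supremum is therefore at most
$C\int_{x-\kappa}^{x+\kappa}|u|^\beta+C\tau^{\gamma\beta}$. Average over $x\in J$
and apply Parseval's identity.

\medskip
(iii) Both variables have the form
$\int_0^nG(\psi(t))\psi'(t)\eta^{(\nu)}(t)\,dt$. For the first,
$\|G\|_2=\|K\|_2$. For the second, $\|G\|_2\le\|K\|_1\|g\|_2$ by Young's
inequality. As $\int|G(\psi)\psi'|^2dt\le(L/T)\|G\|_2^2$, the result follows from
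(\ref{subg}).\qed

\subsection{Proof of Theorem \ref{main} (i)}
By Lemma \ref{init} and the final projection, $\Omega_0^c$ contributes
$O(T^{-2\beta})$ to the squared risk. We condition on $Y^{(0)}$ and work on
$\Omega_0$.

\subsubsection{Error on the clock}
In Step 2, $|I\cap J|\ge\ell/2$. So for $z\in I$ we have
$\hat w(z)=\int_{I\cap J}g_z\,Z^{(1)}_1$, where $|g_z|\le C/\ell$ and $g_z$
reproduces the value at $z$ of polynomials of degree at most $r$. Parts (i) and
(iii) of Lemma \ref{fold}, for the clock $\psi_0$, give
$$
\big(\E|\hat w(z)-w(z)|^{2\beta}\big)^{1/(2\beta)}
\le C\big((\tau\ell)^\gamma+\delta+(T\ell)^{-1/2}\big)\le C(\rho+\delta),
$$
since $T\ell\ge H\rho^{1/\gamma}=\rho^{-2}$. Now
$w(\psi_0)\ee(\psi_0)=A\,\ee(\varphi)$, and $(A,\varphi)$ competes in the
minimisation of Step 2. By the triangle inequality,
\begin{equation}\label{V}
V^{2\beta}:=\frac1n\int_0^n|A\,\ee(\varphi)-\tilde A\,\ee(\psi)|^{2\beta}dt
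\quad\text{satisfies}\quad\E V^{2\beta}\le C(\rho+\delta)^{2\beta}.
\end{equation}

We now condition on $Y^{(1)}$ too, and use the clock $\psi$. We have
$\|u\|_\infty\le1/8$ and $\tilde w$ is real, so
$|u|\le C|\mathrm{Im}\,w|\le C|w-\tilde w|$. A change of variable and the
Cauchy--Schwarz inequality yield
\begin{equation}\label{UV}
U^\beta\le\frac C{|J|}\int_{\psi([0,n])}|w-\tilde w|^\beta\le CV^\beta .
\end{equation}

\subsubsection{Error on the moments}
Both $w$ and $\tilde w$ take their values in a fixed compact convex subset of the
open right half-plane, on which $G_j$ is smooth. The arguments of each multilinear
form in (\ref{muhat}) are independent, with means $w-\tilde w+O(\delta)$. The mean
of the integrand is thus $G_j(w)+O(\delta+|w-\tilde w|^{q+1})$. As $q+1\ge\beta$,
(\ref{UV}) bounds the bias of $\hat\mu_j$ by $C(\delta+V^\beta)$.

These arguments have bounded means and variances $O(1/T)$, so the integrand has
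variance $O(1/T)$. Its values at points more than a constant apart involve disjoint
sets of observations. Hence $\hat\mu_j$ has variance at most $C/(T|J|)\le C/n$.
Conditionally, we obtain
\begin{equation}\label{mom}
\E(\hat\mu_j-\mu_j)^2\le C(\delta^2+V^{2\beta}+n^{-1}).
\end{equation}

\subsubsection{Error on the shape}
We have $\mu_0\ge1/L$, and $|\mu_j|\le LU^j$ by Jensen's inequality. So
$|M_k|\ge3/(4L)$ when $|k|U\le c$. For such $k$ with $1\le|k|\le k_n$, we claim
that
$$
|\hat c_k-c_k|\le2L\,|\bar Z_k-M_kc_k|+4L\,|c_k|\,|\hat M_k-M_k| .
$$
If $|\hat M_k|\ge1/(2L)$, this follows by division, with no condition on $|k|U$.
Otherwise $\hat c_k=0$ and $|\hat M_k-M_k|\ge1/(4L)$. For the remaining $k$, either
the same bound holds or $\hat c_k=0$.

By Jackson's theorem, $\sum_{|k|>x}|c_k|^2\le Cx^{-2\beta}$ for $x>0$. Moreover
$\sum_k k^{2q}|c_k|^2\le C$ and
$|\hat M_k-M_k|\le C|k|^q\max_j|\hat\mu_j-\mu_j|$ for $k\neq0$. Therefore
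$$
\|\hat S-S\|_2^2\le C\Big(\sum_{1\le|k|\le k_n}|\bar Z_k-M_kc_k|^2
+\max_j(\hat\mu_j-\mu_j)^2+U^{2\beta}+k_n^{-2\beta}\Big).
$$
By Lemma \ref{fold} (iii), each $\bar Z_k$ has variance $O(1/n)$. Using Lemma
\ref{fold} (ii), then (\ref{mom}), (\ref{UV}) and (\ref{V}), we get
$$
\E\|\hat S-S\|_2^2\le C\big(k_n/n+k_n^{-2\beta}+\delta^2+(\rho+\delta)^{2\beta}\big).
$$
Since $\beta\ge1$, this is the announced bound.\qed

\subsection{Proof of Theorem \ref{main} (ii)}
The conventions of Section \ref{est} are no longer in force. It is enough to treat
each term separately. The noise is standard Gaussian, $m=0$, and $A=1$ unless
stated otherwise. We write $S^\circ(y)=2\cos2\pi y$, and $\epsilon$ is a small
constant.

We use Le Cam's argument. If two priors are carried by signals of shapes $S$ and
$S^*$ respectively, and the two laws of the data are at $L^1$ distance at most $1$,
then every estimator has maximal risk at least $d(S,S^*)/8$.

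\subsubsection{The first three terms}\label{three}
The first two arguments are valid for every $\beta>0$. Let $T'=\lceil T\rceil+1$
and $\varphi(t)=t/T'$. The shapes $S^\circ$ and
$S^\circ+\epsilon T'^{-\beta}\sin(2\pi T'\cdot)$ give the same observations, which
yields $cT^{-\beta}$. As $T\le n$, we may suppose from now on that $n$ is large.

Keep this phase and put $N=\lceil n^{1/(2\beta+1)}\rceil$. Let $g\ne0$ be
$C^\infty$, supported in $(0,1)$, with zero integral. For $N$-periodic sequences
$\omega$ of zeros and ones, consider the shapes
$$
S^\circ(y)+\epsilon N^{-\beta}\sum_{j\in\Z}\omega_j\,g(2Ny-j).
$$
The perturbation has zero mean and period $1/2$, so $\mathcal H_1$ holds. The
Varshamov--Gilbert lemma \cite[Lemma 2.9]{Tsy} provides $2^{N/8}$ of these shapes
at mutual $L^2$ distances at least $\Delta=c\epsilon N^{-\beta}$. The translates of
any one of them are covered by $N^C$ balls of $L^2$ of radius $\Delta/8$. So at
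most $N^C$ of them are within $d$-distance $\Delta/8$ of a given one, and we can
keep $2^{N/16}$ which are $\Delta/8$-separated for $d$. Their Kullback divergences
are at most $C\epsilon^2nN^{-2\beta}\le C\epsilon^2N$, a small fraction of the
logarithm of their number. Fano's method \cite[Theorem 2.5]{Tsy} gives the bound
$cN^{-\beta}$.

For the third term, let $\theta=\epsilon\tau^\gamma$ and $g(y)=y+\theta\sin4\pi y$.
The function
$$
S^\circ(g(y))=S^\circ(y)-2\pi\theta(\cos2\pi y-\cos6\pi y)+O(\theta^2)
$$
is even and changes sign under translation by $1/2$. It thus has zero mean and a
real first coefficient $\lambda=1+O(\theta)$. The triples
$$
(A,S,\varphi)=(1,\,S^\circ,\,g(t/T))\qquad\text{and}\qquad
(\lambda,\ S^\circ\!\circ g/\lambda,\ t/T)
$$
are admissible and give the same signal. The moduli of their third Fourier
coefficients differ by $\pi\theta+O(\theta^2)$, which yields $c\tau^\gamma$.

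\subsubsection{A hidden harmonic}
\begin{Lem}\label{hidden}
For each $C_*$, the following holds if $\epsilon$ is small enough and $n$ is large
enough. Let $T\le h\le H$ and $\varrho=(h/H)^\gamma$. Let $S_*$ be a real
trigonometric polynomial, $k$ an integer and $\alpha>0$, such that
$$
\sup_{|\mathrm{Im}\,y|\le\varrho}|S_*'(y)|\le\frac{C_*}{\varrho\sqrt h},\qquad
\alpha k\le\frac{C_*}{\varrho\sqrt h},\qquad
k\ge\frac{3(\ln n)^{3/2}}{\epsilon\varrho}.
$$
Put $S_\vartheta(y)=S_*(y)+\alpha\cos2\pi(ky+\vartheta)$. There is a prior on
clocks $\varphi$ under which the laws $\Pi_\vartheta$ of
$(S_\vartheta(\varphi(t))+\eta_t)_{0\le t\le n}$ satisfy
$\|\Pi_0-\Pi_{1/2}\|_1\le Cn^{-1/3}$.
\end{Lem}

\begin{proof}
Constants may depend on $C_*$, but not on $\epsilon$. Put $B=3\sqrt{\ln n}$,
$s=\epsilon\varrho/B$ and $R=\lceil\ln n\rceil$, so that $ks\ge\ln n$. Let
$\chi\ge0$ be $C^\infty$, supported in $[-1,1]$, with $\sum_j\chi(\cdot-j)=1$.
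Define
$$
\varphi_\zeta(t)=\frac tT+s\sum_j\zeta_j\,\chi(t/h-j),
$$
where the $\zeta_j$ are independent standard Gaussian variables conditioned on
$|\zeta_j|\le B$. Then $[\varphi_\zeta(H\,\cdot)]_\gamma\le C\epsilon$ and
$|T\varphi_\zeta'-1|\le C\epsilon$, so $\varphi_\zeta$ is a clock.

Call \emph{cell} $j$ the set of dates in $[jh,(j+1)h)$. There are at most $n+1$
cells, each with at most $2h$ dates. Given $\zeta$, the cells are independent, and
the law $P_j^{\zeta,\vartheta}$ of cell $j$ depends on $\zeta$ only through
$(\zeta_j,\zeta_{j+1})$.

\medskip
$\bullet$ \emph{Short stretches.} Let $E$ consist of at most $R$ consecutive cells,
and let $\Pi^E_\vartheta$ be the corresponding marginal of $\Pi_\vartheta$. We show
that
\begin{equation}\label{local}
\|\Pi_0^E-\Pi_{1/2}^E\|_1\le Cn^{-4}.
\end{equation}
At most $R+1$ coordinates of $\zeta$ are involved. Removing their conditioning
changes each law by at most $4(R+1)e^{-B^2/2}=O(n^{-4})$. Let $p_\vartheta(y)$ be
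the density so obtained. It is an entire, $1$-periodic function of $\vartheta$.

Adding $z$ to all the coordinates of $\zeta$ adds $sz$ to the phase on $E$. Let
$\phi$ denote the standard Gaussian density in the relevant dimension. For real $z$
and $\vartheta$, this change of variable gives
\begin{gather*}
p_{\vartheta-ksz}(y)=\int\phi(\zeta+z\mathbf 1)\,\phi(y-g^z)\,d\zeta,\\
g^z_t=S_*(\varphi_\zeta(t)+sz)+\alpha\cos2\pi(k\varphi_\zeta(t)+\vartheta).
\end{gather*}
The harmonic $k$ in $g^z$ does not involve $z$. Both sides are entire in $z$, so
the identity also holds for $z=\pm\ii$. In that case
$|\mathrm{Im}\,g^z_t|\le C\epsilon/\sqrt h$. Since
$|\phi(x+\ii x')|=\phi(x)e^{|x'|^2/2}$, we find
$$
\int|p_{\vartheta\pm\ii ks}(y)|\,dy
\le\exp\Big(\frac{R+1}2+C\epsilon^2R\Big)\le e^{2R}.
$$
Write $p_\vartheta=\sum_lp^{(l)}\ee(l\vartheta)$. Moving the contour in
$p^{(l)}=\int_0^1p_\vartheta\,\ee(-l\vartheta)\,d\vartheta$ by $\pm\ii ks$ gives
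$\|p^{(l)}\|_1\le e^{2R-2\pi|l|ks}$. Hence
$\|p_0-p_{1/2}\|_1\le8e^{2R}n^{-2\pi}$, and (\ref{local}) follows.

\medskip
$\bullet$ \emph{A common part in each cell.} Let $v$ be the mean vector of
$P_j^{\zeta,\vartheta}$ minus $(S_*(t/T))_t$. Regard it as a function of
$x=(\zeta_j/B,\zeta_{j+1}/B,\vartheta)\in[-1,1]^3$. The assumptions imply
$$
\sqrt h\,sB\,\|S_\vartheta'\|_\infty\le C\epsilon,\qquad \sqrt h\,\alpha\le C\epsilon.
$$
So $|v|\le C\epsilon$, and $v$ is $C\epsilon$-Lipschitz for the Euclidean norms.

The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver} states that, of two
centred Gaussian processes, the one with larger $L^2$ increments has the larger
expected supremum. For standard Gaussian vectors $\xi,\xi'$, it gives
$\E\sup_x\langle v,\xi\rangle\le C\epsilon\,\E\sup_x\langle x,\xi'\rangle\le
3C\epsilon$. By symmetry and Jensen's inequality, the infimum of the densities of
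the $P_j^{\zeta,\vartheta}$ has mass
$$
\E\exp\inf_x\big(\langle v,\xi\rangle-|v|^2/2\big)\ge e^{-C\epsilon}\ge3/4 .
$$
We can therefore write
$P_j^{\zeta,\vartheta}=\frac34Q_j+\frac14N_j^{\zeta,\vartheta}$, where $Q_j$ and
$N_j^{\zeta,\vartheta}$ are probabilities and $Q_j$ does not depend on
$(\zeta,\vartheta)$.

\medskip
$\bullet$ \emph{The whole record.} Generate the data by declaring each cell active
with probability $1/4$, independently of the others and of $\zeta$. Active cells
are drawn from $N_j^{\zeta,\vartheta}$ and the others from $Q_j$. Except with
probability $(n+1)4^{-R}$, all maximal runs of active cells have length at most
$R$.

Condition on such a pattern. Distinct runs involve disjoint coordinates of $\zeta$,
so they remain independent once $\zeta$ is integrated out. The law of a run $E$ is
the prior mean of $\bigotimes_{j\in E}(4P_j^{\zeta,\vartheta}-3Q_j)$. On expanding,
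it is a linear combination of marginals of $\Pi_\vartheta^E$, each multiplied by a
product of measures $Q_j$. The absolute values of the coefficients add up to at
most $7^R$. By (\ref{local}), the laws of a run for $\vartheta=0$ and
$\vartheta=1/2$ differ by at most $C7^Rn^{-4}$. Summing over the runs and averaging
over the pattern,
$$
\|\Pi_0-\Pi_{1/2}\|_1\le2(n+1)4^{-R}+C(n+1)7^Rn^{-4}\le Cn^{-1/3},
$$
because $\ln4>4/3$ and $\ln7<2$.
\end{proof}

\subsubsection{The fourth term}
Take $h=\rho^{-2}\le H$, so that $\varrho=\rho$ and $\varrho\sqrt h=1$. If $h<T$,
then $\rho^\beta\le\rho\le\tau^\gamma$ and there is nothing more to prove.
Otherwise apply Lemma \ref{hidden} with
$$
S_*=S^\circ,\qquad k=\lceil3(\ln n)^{3/2}/(\epsilon\rho)\rceil,\qquad
\alpha=\epsilon k^{-\beta}.
$$
We have $\alpha k\le1$, and both $S_0$ and $S_{1/2}$ satisfy $\mathcal H_1$.

Consider $S_0-S_{1/2}(\cdot+y)$. If $y$ is within $1/(4k)$ of $\Z$, its $k$-th
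coefficient has modulus at least $\alpha/2$. Otherwise its first coefficient has
modulus at least $1/k\ge\alpha$. So
$$
d(S_0,S_{1/2})\ge\alpha/2\ge c\rho^\beta(\ln n)^{-3\beta/2},
$$
and Le Cam's argument ends the proof.\qed

\subsection{Proof of Theorem \ref{rough}}
\subsubsection{Upper bound}
We use the conventions of Section \ref{est}, which preserve $T^2\le H$. Let
$\varepsilon$ be the sum of the three terms of the rate. Compute $\psi_0$,
condition on $Y^{(0)}$ and work on $\Omega_0$; the complement is negligible by
Lemma \ref{init}.

Consider the admissible signals whose phase $\varphi^*$ is within $1/16$ of
$\psi_0$. For these, $(\varphi^*-\psi_0)(H\,\cdot)$ is bounded in $C^\gamma$. A
ball of $C^a$ on an interval of length $\Lambda\ge1$ has uniform
$\varepsilon$-entropy at most $C\Lambda\varepsilon^{-1/a}$
\cite[Theorem 2.7.1]{VW}. Approximate $S,m,A$ within $c\varepsilon$ and the phase
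within $c\varepsilon^{1/\beta}$. Our set of signals then contains a uniform
$\varepsilon$-net $\mathcal F$ with
$$
\ln|\mathcal F|\le C\big(\varepsilon^{-1/\beta}+(n/H)\,
\varepsilon^{-1/(\beta\gamma)}\big)\le Cn\varepsilon^2 .
$$

Let $\hat f=\hat m+\hat A\hat S(\hat\varphi)$ be the element of $\mathcal F$
closest to $Y^{(1)}$ in $L^2[0,n]$. Its shape $\hat S$ is the estimator. If
$f_0\in\mathcal F$ is within $\varepsilon$ of $f$, minimality gives, in $L^2[0,n]$,
$$
\|\hat f-f_0\|\le2\|\E Y^{(1)}-f_0\|
+2\max_{g\in\mathcal F\setminus\{f_0\}}
\frac{|\langle\eta^{(1)},g-f_0\rangle|}{\|g-f_0\|}.
$$
By (\ref{mean}), (\ref{subg}) and a union bound, $W^2=n^{-1}\|\hat f-f\|^2$
satisfies $\E W^2\le C\varepsilon^2$.

The set $\varphi([0,n])$ contains at least $n/(2LT)$ disjoint unit intervals. On
one of them, $(\hat f-f)\circ\varphi^{-1}$ has $L^2$ norm at most $CW$. During that
cycle, $m,A,\hat m,\hat A$ and $\hat\varphi-\varphi$ vary by at most
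$C\tau\le C/T$. Replacing them by constants $m_0,A_0,\hat m_0,\hat A_0$ and $y$, we
get
$$
\|m_0+A_0S-\hat m_0-\hat A_0\hat S(\cdot+y)\|_2\le C(W+T^{-\beta}).
$$
Comparing the means, and then the moduli of the first coefficients, gives the same
bound for $|m_0-\hat m_0|$ and $|A_0-\hat A_0|$. Since $A_0\ge1/L$, it follows that
$d(\hat S,S)\le C(W+T^{-\beta})$.

\subsubsection{Lower bound}
The first two terms were obtained in Section \ref{three}. Put
$\varrho=H^{-\gamma/(2\beta\gamma+1)}$ and $h=\varrho^{-2\beta}\le H$, so that
$\varrho=(h/H)^\gamma$. If $h<T$, then $\varrho\le\tau^\gamma\le1/T$ and we are
done.

Otherwise let $k_0=\lceil1/\varrho\rceil+1$, and let $k$ be the smallest multiple
of $k_0$ which exceeds $3(\ln n)^{3/2}/(\epsilon\varrho)$. Take
$$
S_*=S^\circ+\epsilon k_0^{-\beta}\cos(2\pi k_0\,\cdot),\qquad
\alpha=\epsilon k_0^{1-\beta}/k\le\epsilon k^{-\beta}.
$$
The shapes $S_0$ and $S_{1/2}$ satisfy $\mathcal H_1$. Since
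$1/(\varrho\sqrt h)=\varrho^{\beta-1}$, Lemma \ref{hidden} applies with $C_*$
independent of $\epsilon$.

If $y$ is within $1/(4k)$ of $k_0^{-1}\Z$, the coefficient of order $k$ of
$S_0-S_{1/2}(\cdot+y)$ has modulus at least $\alpha/2$. Otherwise the coefficient
of order $k_0$ does. Hence
$d(S_0,S_{1/2})\ge\alpha/2\ge c\varrho^\beta(\ln n)^{-3/2}$, and Le Cam's argument
completes the proof.\qed

\end{document}
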